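\documentclass{elsart}
\usepackage{amsmath,amssymb}

\begin{document}

\begin{frontmatter}
\title{Generalized statistics: how many outcomes fix the entropy?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We solve the Jizba--Arimitsu axioms when they are imposed only on distributions with at most three outcomes. Entropies are taken to be continuous, symmetric and non--negative, on the scale on which pseudo--addition becomes addition. For a positive escort order $q\neq 1$ the non--zero solutions are the positive multiples of R\'{e}nyi's entropy of order $q$. For $q=1$ they are the positive multiples of the Tsallis entropies of all positive orders, and a fourth outcome is needed to single out Shannon's entropy. Two outcomes never suffice. We assume neither maximality nor any regularity of the function that generates the mean.
\end{abstract}
\end{frontmatter}

\section{Introduction}

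Since the work of Shannon~\cite{Sh} and Khinchin~\cite{Kh}, uniqueness theorems for entropy have usually been proved by passing to large systems. One first treats uniform distributions and then refines a rational distribution into a uniform one. Alphabets of unbounded size are thus used even to find the entropy of a coin. For Shannon's entropy this can be avoided. Faddeev~\cite{Fa} reduced the chain rule to the splitting of a single outcome, and the work of Tverberg and Lee~\cite{TL} shows that three outcomes then suffice. Dar\'{o}czy~\cite{Da} obtained the analogous result for the entropy of Havrda, Charv\'{a}t and Tsallis~\cite{HT}. In both cases the splitting rule is linear and is given in advance.

In generalized statistics the rule is itself unknown. To unify the entropies of R\'{e}nyi and Tsallis, Jizba and Arimitsu~\cite{JA} proposed axioms (the J--A axioms) in which conditional entropies are averaged with escort weights by an unspecified quasi--linear mean. Ili\'{c} and Stankovi\'{c}~\cite{IS1,IS2} showed that the ``hybrid'' entropy derived in~\cite{JA} violates the chain rule, and that the true solutions are rescaled R\'{e}nyi entropies; see also~\cite{JK1}. Their theorem is the closest earlier result to ours. It assumes maximality and a continuous generator of the mean. Like the later extension in~\cite{JK2}, it imposes the axioms on alphabets of all sizes.

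Here we determine how far the alphabet can be reduced. For continuous, symmetric, non--negative entropies and escort order $q>0$, uniqueness up to a scale parameter needs exactly three outcomes if $q\ne1$ and exactly four if $q=1$. Maximality and continuity of the generator turn out to be redundant. Three outcomes leave no room for two non--trivial independent experiments, so additivity, with which the earlier proofs begin, is not available.

The lower bound at $q=1$ comes from the Tsallis entropies of all positive orders, and we prove that they are the only exceptions. As a consequence, the axioms with ordinary addition and with Faddeev's form of the chain rule yield precisely the R\'{e}nyi and Tsallis families. This is a unification of the kind sought in~\cite{JA}.

\section{R\'{e}nyi's entropy: an exponential mean}\label{secR}

For $\mathcal P=\{p_1,\ldots,p_n\}$ and $q>0$, R\'{e}nyi's entropy~\cite{Re} and the escort distribution are
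\[
\mathcal I_q(\mathcal P)=\frac1{1-q}\ln\sum_kp_k^q\,,\qquad
\varrho_k(q)=\frac{p_k^q}{\sum_jp_j^q}\,,
\]
with $\mathcal I_1$ equal to Shannon's entropy. Let the experiment $A$ have distribution $\mathcal P$, and let $A\cap B$ denote its joint performance with another experiment $B$. For $q\ne1$ one checks directly that
\begin{equation}\label{Rchain}
\mathcal I_q(A\cap B)=\mathcal I_q(A)+f^{-1}\Big(\sum_k\varrho_k(q)\,f\big(\mathcal I_q(B|A=A_k)\big)\Big)
\end{equation}
with $f(a)=e^{(1-q)a}$. For $q=1$ the same holds with linear $f$. The axiomatics of Ref.~\cite{JA0} is built on (\ref{Rchain}), with $f$ left unspecified.

\section{Tsallis entropy: a hidden power mean}\label{secT}

The Tsallis entropy of order $r>0$ is
\[
\mathcal S_r(\mathcal P)=\frac1{1-r}\Big(\sum_kp_k^r-1\Big),\qquad \mathcal S_1=\mathcal I_1\,.
\]
Abe's axioms~\cite{Ab} obtain it from a linear mean and a deformed addition. There is, however, another way to read its chain rule. Suppose that $B$ splits only the outcome $A_j$, according to a distribution $\mathcal Q$. Then
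\[
\mathcal S_r(A\cap B)=\mathcal S_r(A)+p_j^r\,\mathcal S_r(\mathcal Q).
\]
The last term equals $\big(p_j\,\mathcal S_r(\mathcal Q)^{1/r}\big)^r$, and the other conditional entropies vanish. Hence
\begin{equation}\label{Tchain}
\mathcal S_r(A\cap B)=\mathcal S_r(A)+f^{-1}\Big(\sum_kp_k\,f\big(\mathcal S_r(B|A=A_k)\big)\Big)
\end{equation}
with $f(a)=1+a^{1/r}$. As long as only one outcome is split, every $\mathcal S_r$ therefore obeys a rule of the form (\ref{Rchain}), with ordinary addition and ordinary probabilities as weights.

\section{J--A axioms on $N$ outcomes and their solutions}

Fix $q>0$ and $\lambda\in\mathbb R$, and put $a\oplus b=a+b+\lambda ab$. Ref.~\cite{JA} takes $\lambda=1-q$, and Ref.~\cite{JA0} takes $\lambda=0$. The map
\[
E_\lambda(a)=(e^{\lambda a}-1)/\lambda\,,\qquad E_0(a)=a,
\]
turns $+$ into $\oplus$ and sends $[0,\infty)$ onto $J_\lambda=\{a\ge0:1+\lambda a>0\}$.

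Let $2\le N\le\infty$. By an entropy we mean a symmetric function $\mathcal D$, with values in $J_\lambda$, defined on the finite distributions that have at most $N$ positive entries. The axioms of~\cite{JA}, restricted to this domain, are the following.
\begin{enumerate}
\item $\mathcal D(p_1,\ldots,p_n)$ is continuous for each finite $n\le N$.
\item For each such $n$ the uniform distribution maximizes $\mathcal D$.
\item Whenever $A\cap B$ has at most $N$ outcomes of positive probability,
\[
\mathcal D(A\cap B)=\mathcal D(A)\oplus f^{-1}\Big(\sum_{k:\,p_k>0}\varrho_k(q)\,f\big(\mathcal D(B|A=A_k)\big)\Big).
\]
\item The function $f:J_\lambda\to(0,\infty)$ is injective.
\item Appending a zero probability does not change $\mathcal D$.
\end{enumerate}
It is part of axiom 3 that the sum lies in the range of $f$. We call $\mathcal D$ a \emph{solution} if it is not identically zero and satisfies axioms 1, 3, 4 and 5 with some $f$. Axiom 2 is not assumed.

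\begin{thm}\label{th1}
For $N=3$ the solutions are exactly
\begin{align}
\mathcal D&=E_\lambda(c\,\mathcal I_q),\quad c>0, &&\text{if } q\ne1,\label{solR}\\
\mathcal D&=E_\lambda(c\,\mathcal S_r),\quad c>0,\ r>0, &&\text{if } q=1.\label{solT}
\end{align}
All of them satisfy axiom 2. On the interval $[0,M]$, where $E_\lambda(M)=\mathcal D(\frac12,\frac12)$, the function $f(E_\lambda(a))$ is an affine function of $e^{(1-q)a/c}$ in the first case and of $a^{1/r}$ in the second.
\end{thm}

By the \emph{Faddeev form} of axiom 3 we mean its restriction to pairs in which $B$ splits at most one outcome of $A$. For $N\le3$ this is no restriction.

\begin{thm}\label{th2}
(i) If axiom 3 is required only in Faddeev form, the solutions for every $3\le N\le\infty$ are exactly (\ref{solR}) and (\ref{solT}).

(ii) With the full axiom 3, the least $N$ for which every solution has the form $E_\lambda(c\,\mathcal I_q)$ is $N=3$ if $q\ne1$, and $N=4$ if $q=1$.
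\end{thm}

For $\lambda=0$, with $q$ ranging over $(0,\infty)$, part (i) gives the positive multiples of the R\'{e}nyi and Tsallis entropies and nothing else.

\section{Steps of the proof}

By Sections~\ref{secR} and~\ref{secT}, the functions (\ref{solR}) and (\ref{solT}) satisfy the axioms in Faddeev form for every $N$, and $E_\lambda(c\,\mathcal I_q)$ satisfies them in full. Axiom 2 holds for all of them by Jensen's inequality.

For the converse, let $\mathcal D$ be a solution with $N=3$. We first derive monotonicity, and from it Lipschitz bounds. We then compare the ways of grouping three outcomes when one or two of them are rare. Obtaining regularity from monotonicity is a known strategy for composite functional equations~\cite{AMP}, and the limiting arguments are in the spirit of Karamata's theory~\cite{BGT}.

\subsection{Reduction to a functional equation}

Put $H=E_\lambda^{-1}\circ\mathcal D$ and replace $f$ by $f\circ E_\lambda$, so that $\oplus$ becomes $+$. Axiom 3 for two certain experiments gives $H(1)=0$. Let
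\[
h(s)=H(s,1-s),\qquad Z(s)=s^q+(1-s)^q,\qquad w(s)=s^q/Z(s).
\]
Then $w$ is an increasing homeomorphism of $[0,1]$ and $w(s)+w(1-s)=1$. The number $M=\max h$ is positive, for otherwise axiom 3 gives $H\equiv0$. Affine changes of $f$ do not affect the mean, so we normalize $f(0)=0$ and $f(M)=1$. Axiom 3 becomes
\begin{equation}\label{main}
H\big(1-s,st,s(1-t)\big)=h(s)+F_{w(s)}(h(t)),\qquad F_v(a)=f^{-1}\big(vf(a)\big).
\end{equation}
Choose $t$ with $h(t)=M$. By (\ref{main}) and axiom 1, $s\mapsto f^{-1}(w(s))$ is continuous on $[0,1]$. It is also injective, and it runs from $0$ to $M$. Hence $f$ is an increasing homeomorphism of $[0,M]$ onto $[0,1]$.

Let $\phi$ be its inverse, and put
\[
g=f\circ h,\qquad \gamma=\ln g,\qquad \Phi(u)=\phi(e^u),
\]
\[
G(y,s)=F_{w(s)}\big(h(y/s)\big)=\phi\big(w(s)g(y/s)\big).
\]
Note that $F_v\circ F_{v'}=F_{vv'}$, and that $F_v(a)$ is strictly increasing in either variable when the other is positive.

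\subsection{Monotonicity}

We claim that \emph{$h$ is strictly increasing on $[0,\frac12]$}. By (\ref{main}), if one probability is fixed and is less than $1$, then $H$ is a strictly increasing function of the entropy of the remaining normalized pair.

Let $m\in(0,\frac12]$ be the smallest maximizer of $h$. Among the maximizers $(x,y,z)$ of $H$ choose one with $x^2+y^2+z^2$ largest. It is not a vertex of the simplex, so each of its three pairs can be normalized, and each normalized pair maximizes $h$. Each of them equals $(m,1-m)$ up to order, since otherwise we could increase the sum of squares without changing $H$. With $x\le y\le z$ and $\mu=(1-m)/m$ this gives $y/x=z/y=z/x=\mu$, so $\mu=1$. Thus $\frac12$ is the only maximizer of $h$.

For $a,b\ge0$ write $a\succ b$ if
\[
h\Big(\frac{a+1}{a+b+1}\Big)>h\Big(\frac{a}{a+b+1}\Big).
\]
Let $H[\,\cdot\,]$ denote the entropy of a triple after normalization. For any $c\geq 0$, the relation $a\succ b$ is equivalent to $H[a+1,b,c]>H[a,b+1,c]$. If $a\succ b$ and $b\succ c$, then
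\[
H[a+1,b,c]>H[a,b+1,c]>H[a,b,c+1],
\]
so $a\succ c$. The set $\Sigma=\{d>0:\ a\succ a+d\text{ for all }a\ge0\}$ is therefore closed under addition.

Introduce the even function $\psi(u)=h((1+u)/2)$. The substitution $u=(1+d)/(2a+1+d)$ shows that
\[
d\in\Sigma\quad\Longleftrightarrow\quad \psi\Big(\frac{1-d}{1+d}\,u\Big)>\psi(u)\ \text{ for all }u\in(0,1].
\]
Hence $\Sigma$ contains $1$ and is closed under $d\mapsto1/d$. By Euclid's algorithm it contains all positive rationals. (The modular group also enters the linear theory~\cite{BV}.) Consequently $\psi(\beta u)>\psi(u)$ for all rational $\beta\in[0,1)$ and $u\in(0,1]$. By continuity $\psi$ is non--increasing on $[0,1]$, and the strict inequality excludes intervals of constancy. This proves the claim.

\subsection{Lipschitz bounds}

Set
\[
\ell(a)=h(1-e^{-a}),\quad \Gamma(b)=\gamma(1-e^{-b}),\quad \Omega(a)=-\ln w(e^{-a})=\ln\big(1+(e^a-1)^q\big).
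\]
The function $\Gamma$ maps $(0,\ln2)$ increasingly onto $(-\infty,0)$, and $\ell=\Phi\circ\Gamma$. For $a\ge0$ and $b>0$, apply (\ref{main}) in two ways to
$(x,y,z)=\big(1-e^{-a},\,e^{-a-b},\,e^{-a}(1-e^{-b})\big)$. We get
\begin{equation}\label{two}
\ell(a)+\Phi\big(\Gamma(b)-\Omega(a)\big)=\ell(a+b)+\Lambda(a,b),
\end{equation}
where $\Lambda=F_{w(1-y)}\big(h(x/(x+z))\big)$.

Let $\mathcal R$ be the region $e^a+e^{-b}\le2$, that is, $x\le z$. On $\mathcal R$ the term $\Lambda$ is an increasing function of $a+b$ and of $x/z=(e^a-1)/(1-e^{-b})$. So if $\delta>0$ and $(a+\delta,b)\in\mathcal R$, both $\Lambda(a,b)$ and $\Lambda(a,b+\delta)$ are at most $\Lambda(a+\delta,b)$. Writing $\Delta\ell(a)=\ell(a+\delta)-\ell(a)$, we obtain from (\ref{two})
\begin{align}
\Delta\ell(a+b)&\le\Delta\ell(a),\label{I}\\
\Phi\big(\Gamma(b+\delta)-\Omega(a)\big)-\Phi\big(\Gamma(b)-\Omega(a+\delta)\big)&\le\Delta\ell(a).\nonumber
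\end{align}
If also $b+\delta\le\ln2$, the second inequality implies both
\begin{align}
\Phi\big(\Gamma(b)-\Omega(a)\big)-\Phi\big(\Gamma(b)-\Omega(a+\delta)\big)&\le\Delta\ell(a),\label{IIa}\\
\Phi\big(\Gamma(b+\delta)-\Omega(a)\big)-\Phi\big(\Gamma(b)-\Omega(a)\big)&\le\Delta\ell(a).\label{IIb}
\end{align}

\emph{The function $h$.} Put $\sigma(v)=\ln[2/(1+e^{-v})]\in(0,v/2]$. By (\ref{I}) with $b=v-a$, we have $\Delta\ell(v)\le\Delta\ell(a)$ whenever $a+\delta\le\sigma(v)$. Summing over $a=0,\delta,2\delta,\ldots$ gives $\lfloor\sigma(v)/\delta\rfloor\,\Delta\ell(v)\le M$. The increasing function $\ell$ is therefore locally Lipschitz on $(0,\ln2)$.

At points of differentiability we also get $\ell'(a)\ge\ell'(v)$ for $0<a<\sigma(v)$. Hence $\ell'(a)$ tends to $\sup_{(0,\ln 2)}\ell'>0$ as $a\to0$. In terms of $h$, and along points of differentiability,
\begin{equation}\label{L}
\lim_{y\to0}h'(y)=L\in(0,\infty].
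\end{equation}

\emph{The function $\Phi$.} Any $u<0$ can be written as $\Gamma(b)-\Omega(a)$ with $b<\ln2$ and $(a,b)$ in the interior of $\mathcal R$, by taking $a>0$ small. Since $\Omega$ is smooth with positive derivative on $(0,\infty)$, (\ref{IIa}) shows that $\Phi$ is Lipschitz near $u$.

\emph{The function $\Gamma$.} Given $b_0\in(0,\ln2)$, fix $0<a_1<a_2$ with $(a_2,b_0)$ in the interior of $\mathcal R$. Integrate (\ref{IIb}) against $\mathrm d\Omega(a)$ over $[a_1,a_2]$. Uniformly for $b$ near $b_0$ we obtain
\[
\int_{\Gamma(b)}^{\Gamma(b+\delta)}\big[\Phi(u-\Omega(a_1))-\Phi(u-\Omega(a_2))\big]\,\mathrm du=O(\delta).
\]
The integrand is continuous and positive, so $\Gamma$ is Lipschitz near $b_0$.

\emph{Lower bounds.} By (\ref{L}), $\ell=\Phi\circ\Gamma$ has difference quotients bounded below by a positive constant near $0$. Both factors are locally Lipschitz. It follows that, for each sufficiently small $b>0$, $\Gamma$ is bi--Lipschitz near $b$ and $\Phi$ is bi--Lipschitz near $\Gamma(b)$.

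Fix such a $b$. Then (\ref{IIa}) gives $\ell'(a)\ge c_0\,\Omega'(a)$ for almost all small $a$, with $c_0>0$. Since $\Omega'(a)\sim qa^{q-1}$, there are $c_1>0$ and $s_0\in(0,\frac12)$ such that
\begin{equation}\label{low}
h(y_2)-h(y_1)\ge c_1\,(y_2^q-y_1^q)\qquad(0\le y_1\le y_2\le s_0).
\end{equation}
We take $s_0$ so small that $h$ and $\gamma$ are locally bi--Lipschitz on $(0,s_0)$.

\subsection{Rare outcomes}\label{rare}

Call $s\in(0,s_0)\cup(1-s_0,1)$ \emph{regular} if $\gamma$ is differentiable at $s$ and $\Phi$ is differentiable at $\gamma(s)$. Almost every point of the two intervals is regular, because $\gamma$ is locally bi--Lipschitz there. If $s$ is regular, so is $1-s$. Put $\xi(s)=\Phi'(\gamma(s))$. At regular points
\[
h'(s)=\xi(s)\gamma'(s),\qquad \xi(s)=\xi(1-s)>0,\qquad h'(1-s)=-h'(s),
\]
and $h'(s)>0$ for $s<s_0$.

Grouping $(1-s,y,s-y)$ in two ways gives
\[
h(s)+G(y,s)=h(y)+\Phi\Big(\gamma\Big(\frac{s-y}{1-y}\Big)+\ln w(1-y)\Big).
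\]
Since $\ln w(1-y)\sim-y^q$, for every regular $s$ we have, as $y\to0$,
\begin{equation}\label{edge}
G(y,s)=h(y)-(1-s)h'(s)\,y-\xi(s)\,y^q+o(y+y^q).
\end{equation}
Grouping $(1-\varepsilon,\varepsilon t,\varepsilon(1-t))$ in two ways gives the exact identity
\begin{equation}\label{corner}
\phi\big(w(\varepsilon)g(t)\big)=h(y)+F_{w(1-y)}(h(z))-h(\varepsilon),
\end{equation}
where $y=\varepsilon t$ and $z=(\varepsilon-y)/(1-y)\le\varepsilon$.

\emph{It suffices to identify $h$ near $0$, and $f$ near $0$ up to a factor.} Indeed, let a second solution with the same $q$ have $\tilde h=h$ and $f=k\tilde f$ near $0$. For small $\varepsilon$ the right side of (\ref{corner}) is small and is the same for both solutions. Applying $f$ gives $g=k\tilde g$ on all of $[0,1]$. Hence $G(y,s)=\tilde G(y,s)$ whenever $y/s$ is small. By (\ref{main}),
\[
h(x+y)-h(x)=G(y,1-x)-G(y,x+y),
\]
so $h-\tilde h$ is locally constant on $(0,1)$ and therefore zero. Then $f=k\tilde f$ on $[0,M]$, and $H=\tilde H$.

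We shall use three elementary facts about limits at $0$.

(a) Let $T$ be continuous with $0<T(y)<y$ for small $y$. Let $U$ and $V$ tend to $0$ at $0$, with $V$ strictly increasing. If
\[
\frac{U(y)-U(T(y))}{V(y)-V(T(y))}
\]
has a finite limit, then $U(y)/V(y)$ has the same limit. This is the Stolz--Ces\`{a}ro argument: the iterates $T^n(y)$ decrease to $0$, and the increments of $U$ and $V$ along them telescope.

(b) Suppose that $\theta(v)=\lim_{a\to0}F_v(a)/a$ exists for almost all $v$ near $1$. Then it exists for all $v\in(0,1)$, and either $\theta\equiv0$ or $\theta(v)=v^r$ with $r\ge0$. To see this, note that the set on which $\theta$ exists is closed under products, with $\theta(vv')=\theta(v)\theta(v')$. Every $v$ near $1$ is a product of two of its elements, so the set contains $(0,1)$. A non--decreasing multiplicative function with values in $[0,1]$ has the stated form.

(c) Let $U$ be continuous and strictly increasing near $0$, with $U(0)=0$. Say that $U$ has \emph{index} $\rho>0$ if $U(\mu y)/U(y)\to\mu^\rho$ for every $\mu>0$. In that case, by monotonicity, the conditions $y'/y\to\mu$ and $U(y')/U(y)\to\mu^\rho$ are equivalent as $y,y'\to0$. In particular $U^{-1}$ has index $1/\rho$, and indices multiply under composition.

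\subsection{The case $q=1$}

Here $w(s)=s$, and (\ref{edge}) reads
\[
G(y,s)=h(y)-C(s)y+o(y),\qquad C(s)=(1-s)h'(s)+\xi(s).
\]
The function $C$ is positive at regular points below $s_0$, and
\begin{equation}\label{hxi}
h'(s)=C(s)-C(1-s),\qquad \xi(s)=sC(s)+(1-s)C(1-s).
\end{equation}
Fix a regular $s$. For almost every $t<s_0$ both $t$ and $st$ are regular. Since $F_s(h(y))=G(sy,s)$ and $F_s(G(y,t))=G(sy,st)$, we have
\[
\frac{F_s(h(y))-F_s(G(y,t))}{h(y)-G(y,t)}\longrightarrow\frac{s\,[C(st)-C(s)]}{C(t)}\,.
\]
Apply (a) to the map $T:h(y)\mapsto G(y,t)$, with $U=F_s$ and $V$ the identity. It shows that $\theta(s)$ exists and that
\begin{equation}\label{cocycle}
C(st)=C(s)+\frac{\theta(s)}{s}\,C(t)\qquad\text{for almost all }t<s_0.
\end{equation}
If $\theta\equiv0$, then $C$ has the same value at all regular points, and (\ref{hxi}) gives $h'=0$, which is false. By (b), $\theta(s)=s^r$ for some $r\ge0$.

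Suppose that $r\ne1$. Exchanging $s,t<s_0$ in (\ref{cocycle}) shows that $C(t)/(1-t^{r-1})$ is almost everywhere constant on $(0,s_0)$. Substituting this back into (\ref{cocycle}), we find at every regular $s$
\begin{equation}\label{Cform}
C(s)=c_2\,\frac{1-s^{r-1}}{r-1}\,,\qquad c_2>0.
\end{equation}
If $r=1$, consider the locally bounded function $u\mapsto C(e^{-u})$ on $(-\ln s_0,\infty)$. By (\ref{cocycle}), almost every small positive shift changes it by a constant. Its distributional derivative is thus a constant $c_2$, and (\ref{cocycle}) gives $C(s)=-c_2\ln s$. This is the limiting form of (\ref{Cform}).

The value $r=0$ would give $h'(s)\sim c_2/s$, contradicting the boundedness of $h$. So $r>0$, and (\ref{hxi}) yields
\[
h(s)=\frac{c_2}{r}\,\mathcal S_r(s,1-s)\ \text{ on }[0,s_0],\qquad \xi=rh\ \text{ almost everywhere there}.
\]
Then $\gamma'=h'/(rh)$, so $f(a)$ is proportional to $a^{1/r}$ near $0$. By Section~\ref{rare}, we have the solution (\ref{solT}) with $c=c_2/r$.

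\subsection{The case $q>1$}

We first show that $L<\infty$ in (\ref{L}). By (\ref{edge}), $G(y,s)=h(y)+O(y)$ for regular $s$. If $L=\infty$, then for each small $\delta>0$ the value $G(y,s)$ lies between $h((1-\delta)y)$ and $h((1+\delta)y)$ for all sufficiently small $y$. Applying $f$ and replacing $y$ by $sy$ gives
\[
g\big((1-\delta)sy\big)\le w(s)g(y)\le g\big((1+\delta)sy\big).
\]
Iterate these inequalities, use the monotonicity of $g$, and let $\delta\to0$. The result is
\[
\lim_{y\to0}\frac{\ln g(y)}{\ln y}=\frac{\ln w(s)}{\ln s}\,.
\]
The left side does not depend on $s$. The right side tends to $q$ as $s\to0$ and to $0$ as $s\to1$, a contradiction.

Thus $h(y)\sim Ly$ with $0<L<\infty$. Dividing (\ref{edge}) by $h(y/s)$ gives
\[
\theta(w(s))=s-s(1-s)h'(s)/L
\]
at regular points. Hence $\theta(w(s))+\theta(1-w(s))=1$, and (b) forces $\theta(v)=v$. Since $Z'/Z=q(w-s)/(s(1-s))$, integration gives
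\begin{equation}\label{hbig}
h=-c_2\ln Z\quad\text{on }[0,s_0],\qquad c_2=L/q.
\end{equation}
The equality $\theta(v)=v$ also says that $\phi$ has index $1$. By (c), so do $f$ and $g$.

To find $g$ we use (\ref{corner}). There $(1-y)(1-z)=1-\varepsilon$, while $\ln Z(x)=q\ln(1-x)+x^q+o(x^q)$ as $x\to0$. The logarithms cancel, and uniformly in $t$ we get
\begin{equation}\label{withR}
\phi\big(w(\varepsilon)g(t)\big)=c_2\,\varepsilon^q\big(1-Z(t)+o(1)\big)-R(\varepsilon,t),
\end{equation}
where $R=h(z)-F_{w(1-y)}(h(z))$.

Put $\eta=-\ln w(1-\varepsilon)\sim\varepsilon^q$. Then $0\le R\le\Phi(u)-\Phi(u-\eta)$ at $u=\gamma(z)$, and
\[
\int_{-\infty}^{\gamma(\varepsilon)}\big[\Phi(u)-\Phi(u-\eta)\big]\,\mathrm du\le\eta\,h(\varepsilon)=o(\varepsilon^q).
\]
Let $t$ run over a fixed interval $[t_1,t_2]\subset(0,1)$. Because $g$ has index $1$, the variable $u$ covers an interval whose length tends to $\ln[(1-t_1)/(1-t_2)]>0$. Therefore $\min_{[t_1,t_2]}R(\varepsilon,\cdot)=o(\varepsilon^q)$.

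Shrinking the interval slowly, we find for each $t\in(0,1)$ points $t_\varepsilon\to t$ with $R(\varepsilon,t_\varepsilon)=o(\varepsilon^q)$. Equation (\ref{withR}) at $t_\varepsilon$, together with (c), gives
\[
g(t)\,\phi(w(\varepsilon))\sim c_2\,\varepsilon^q\big(1-Z(t)\big).
\]
So $g$ is proportional to $1-Z$. By (\ref{hbig}), $f(a)$ is proportional to $1-e^{-a/c_2}$ near $0$. By Section~\ref{rare}, we have the solution (\ref{solR}) with $c=(q-1)c_2$.

\subsection{The case $q<1$}

For regular $s$, equation (\ref{edge}) now reads $G(y,s)=h(y)-\xi(s)y^q+o(y^q)$. For small $y$ we may therefore define a continuous function $T_s(y)\in(0,y)$ by $h(T_s(y))=G(y,s)$. It satisfies
\begin{equation}\label{Ts}
g(T_s(y))=w(s)g(y/s),\qquad h(y)-h(T_s(y))\sim\xi(s)\,y^q.
\end{equation}
In particular $g(y)\le g(y/s)\le g(y)/w(s)$ for small $y$. Regular points accumulate at $1$, so
\begin{equation}\label{slow}
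g(y')/g(y)\to1\quad\text{whenever } y\to0\text{ and }y'/y\to1.
\end{equation}

Let $c_1$ be the constant in (\ref{low}). The regular $s<s_0$ with $\xi(s)<c_1$ form a set of positive measure. Otherwise $h'\ge c_1\gamma'$ almost everywhere on $(0,s_0)$, although $h$ is bounded and $\gamma(0+)=-\infty$.

For such an $s$, (\ref{low}) and (\ref{Ts}) give $\liminf_{y\to0} T_s(y)/y>0$. Since $\xi(s)=\xi(1-s)$, they also give $T_s(y)^q-T_{1-s}(y)^q=o(y^q)$. Thus $T_s(y)/T_{1-s}(y)\to1$, and by (\ref{Ts}) and (\ref{slow}),
\[
\frac{g(y/s)}{g(y/(1-s))}\longrightarrow\frac{w(1-s)}{w(s)}=\Big(\frac{1-s}{s}\Big)^q.
\]
The numbers $\mu>0$ for which $g(\mu y)/g(y)\to\mu^q$ therefore form an uncountable multiplicative group. Such a group is dense in $(0,\infty)$. As $g$ is monotone near $0$, it has index $q$.

For every regular $s$ we now have $g(T_s(y))/g(y)\to1/Z(s)$, and hence $(T_s(y)/y)^q\to1/Z(s)<1$. Apply (a) with $T=T_s$, $U=h$ and $V(y)=y^q$. It gives
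\begin{equation}\label{hsmall}
\frac{h(y)}{y^q}\longrightarrow\frac{\xi(s)}{1-1/Z(s)}=:c_2\in(0,\infty),
\end{equation}
and $c_2$ cannot depend on $s$.

Both $g$ and $h$ have index $q$, so $f$ and $\phi$ have index $1$. In (\ref{corner}) we thus have $F_{w(1-y)}(h(z))\sim h(z)$, and for each $t\in(0,1)$
\[
g(t)\,\phi(w(\varepsilon))\sim c_2\,\varepsilon^q\big(Z(t)-1\big).
\]
So $g$ is proportional to $Z-1$. By (\ref{hsmall}), $h'=\xi\gamma'=c_2Z'/Z$ at regular points. Near $0$ we obtain $h=c_2\ln Z$, and $f(a)$ is proportional to $e^{a/c_2}-1$. By Section~\ref{rare}, we have the solution (\ref{solR}) with $c=(1-q)c_2$. This proves Theorem~\ref{th1}.

\subsection{Other numbers of outcomes}

Every distribution with $n+1$ outcomes arises from one with $n$ outcomes by splitting an outcome in two. The Faddeev form of axiom 3 therefore determines $H$ inductively from $h$ and from $f$ on $[0,M]$. In particular a solution cannot vanish identically on three outcomes. Part (i) of Theorem~\ref{th2} now follows from Theorem~\ref{th1}.

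For $N\ge4$ the full axiom 3 applies to two independent fair coins and requires $H$ to be additive on them. But
\[
\mathcal S_r\big(\tfrac14,\tfrac14,\tfrac14,\tfrac14\big)=2\,\mathcal S_r\big(\tfrac12,\tfrac12\big)+(1-r)\,\mathcal S_r\big(\tfrac12,\tfrac12\big)^2,
\]
so only $r=1$ survives in (\ref{solT}). Thus four outcomes suffice at $q=1$, while the solution $E_\lambda(\mathcal S_2)$ shows that three do not.

For $N=2$, either $A$ is certain or $B$ is determined by $A$. In both cases axiom 3 holds as soon as $\mathcal D(1)=0$. Hence every continuous symmetric function $[0,1]\to J_\lambda$ that vanishes at $0$ and is largest at $\frac12$ satisfies all five axioms. This completes the proof of Theorem~\ref{th2}.

\section{Conclusions and an open question}

For $q\neq1$, the uniqueness theorem for the J--A axioms already holds on three outcomes. At $q=1$ it fails there, and it fails on alphabets of every size as long as only one outcome is split at a time. Within the axioms in Faddeev form, Shannon's entropy is separated from the other Tsallis entropies by a single further condition, namely additivity for two fair coins.

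Theorem~\ref{th1} also locates the hybrid entropy $E_{1-q}\big(-\sum_k\varrho_k(q)\ln p_k\big)$ of Ref.~\cite{JA}. It is a solution for $N=2$. If it were one for $N=3$ and $q\ne1$, its value on a fair coin would force $c=1$ in (\ref{solR}). However,
\[
-\sum_k\varrho_k(q)\ln p_k-\mathcal I_q(\mathcal P)=\frac1{1-q}\sum_k\varrho_k(q)\ln\frac{\varrho_k(q)}{p_k}\,,
\]
which vanishes only when $\mathcal P$ is uniform on its support. Ref.~\cite{IS2} gave a three--outcome violation for $q=2$ and one particular mean. We see that such a violation occurs for every positive $q\ne1$ and every choice of $f$.

Two examples mark further limits of Theorem~\ref{th1}. Both have $\lambda=0$ and linear $f$. First, at $q=1$ one cannot drop continuity in addition to maximality. If $\partial$ is a non--zero derivation of the field $\mathbb R$, then $\mathcal I_1(\mathcal P)+\sum_{p_k>0}(\partial p_k)^2/p_k$ is non--negative and satisfies axioms 3--5. This example is due to Dar\'{o}czy and Maksa~\cite{DM}.

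Second, the escort form of the weights matters. The function $w(s)=3s^2-2s^3$ is increasing on $[0,1]$ and satisfies $w(s)+w(1-s)=1$. With this weight, (\ref{main}) is solved by
\[
H(x,y,z)=xy+yz+zx+2xyz,
\]
because $H=x(1-x)+(3-2s)yz$ for $s=y+z$. This $H$ is not a multiple of a R\'{e}nyi or Tsallis entropy. The only polynomials of degree at most three among those entropies are $\mathcal S_2$ and $\mathcal S_3$, which are proportional to $xy+yz+zx$ and $xy+yz+zx-xyz$. We leave open the solution of (\ref{main}) when $w$, as well as $f$, is unknown.

\end{document}
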